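# THE GAMMA INPUTS OF THE BIPF ALGORITHM BETWEEN THE BELL AND THE TSIRELSON BOUND

Claude

*Autonomous unpublished manuscript*

The BIPF algorithm updates a contingency table by drawing its marginal tables from prescribed Gamma laws. When the means of these laws are pairwise consistent but do not come from a positive joint table, the target of the algorithm is improper. In this paper we ask whether the Gamma tables can nevertheless be coupled so as to be pairwise consistent with probability one, that is, whether they are the marginals of one random signed table. For an arbitrary hierarchical model we give two necessary conditions on the means. They define a convex cone, and we prove that a coupling exists for all sufficiently large multiples of any interior point. For the $2\times2\times2$ family of Asci and Piccioni this yields an explicit threshold, which lies inside the region where the algorithm has a limit cycle. For binary variables with uniform one-way marginals, specified along the edges of any graph, the threshold is Tsirelson's bound for quantum correlations.

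*Keywords:* log-linear models, marginal problem, Dirichlet laws, Bell inequalities

*AMS Subject Classification:* 60E05, 62H17, 62F15, 81P13

## 1. INTRODUCTION

Bayesian Iterative Proportional Fitting (BIPF) is a Markovian algorithm for simulating random contingency tables in a hierarchical log-linear model. It is due to Gelman et al. [4] and is discussed at length by Schafer [10]. For a $2\times2\times2$ table it visits the pairs of variables in turn. At each visit it rescales the current table so that its marginal over the pair $\{i,j\}$ becomes a fresh random table $Y_{ij}$, with independent entries

$$Y_{ij}(x_i,x_j)\sim\mathrm{Gamma}(n_{ij}(x_i,x_j),1).\tag{1}$$

The positive tables $n_{12},n_{23},n_{13}$ may be supplied by three different experts. They are supposed to be *pairwise consistent*: any two of them give the same marginal to the variable that they share.

If these tables are the marginals of a positive joint table, the algorithm is a Gibbs sampler with a proper target, under which the pair marginals have the laws (1). Otherwise the target is improper (Asci and Piccioni [1]). In [2] the same authors considered

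$$n_{12}=n_{23}=n_{13}=\begin{pmatrix}a_1&b\\ b&a_2\end{pmatrix},\qquad a_1,a_2,b>0.\tag{2}$$

Here the target is proper exactly when $b<a_1+a_2$, and they proved that for $b>a_1+a_2$ the algorithm approaches a limit cycle in law. Their analysis starts from the remark that the tables (2) are always the marginals of a table with real, possibly negative, entries.

That remark concerns the means. We ask whether it holds for the random tables themselves. *Can $Y_{12},Y_{23},Y_{13}$ be defined on one probability space so that they are the marginals of a random real table?* If so, we call the specification *realizable*. The experts then describe a single proper prior, although one on signed tables.

The main contribution of this paper is an answer for every hierarchical model, when the total mass of the means is large. Two conditions are necessary for realizability: the Gaussian version of the problem must be solvable, and the means must obey Jensen's inequality for the logarithm. Every interior point of the cone defined by these conditions becomes exactly realizable when it is multiplied by a large enough constant. In particular, some multiple of (2) is realizable if and only if

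$$b\,(b-a_1-a_2)<3a_1a_2.\tag{3}$$

For $a_1=a_2=a$ the limit cycle appears when Bell's inequality $b\le2a$ is violated, whereas (3) reads $b<3a$. So the threshold is the table $a=\frac18$, $b=\frac38$ of the Einstein–Podolsky–Rosen experiment, which is quoted in [2]. We show that the agreement with the quantum bound of Tsirelson [11] extends to any number of binary variables with uniform marginals.

The laws (1) are hyperconsistent in the sense of Dawid and Lauritzen [3], who combined such laws on decomposable graphs. For three binary variables our question is whether three bivariate beta laws of Olkin and Trikalinos [9] are compatible, a type of problem discussed by Joe [7]. The closest earlier work is in physics. The Gaussian condition is a form of the macroscopic locality of Navascués and Wunderlich [8] (see also Henson and Sainz [5]), which concerns only the central limit approximation. Zhou et al. [12] posed the exact problem for multinomial laws on a cycle of four binary variables, and solved instances of small size numerically. For uniform marginals they obtained the quantum bound as the limit of one family of Bell inequalities, singled out by their numerical results. That computation gives a necessary condition. Our main task is the converse one of constructing a joint law which fits the marginal laws exactly, tails included.

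In Section 2 we derive the necessary conditions. Section 3 collects the tools for the construction, which is carried out in Section 4. In Section 5 the criterion is made explicit for binary variables, and Section 6 discusses its meaning for the algorithm. A result on Gaussian vectors is proved in the Appendix.

## 2. TWO NECESSARY CONDITIONS

Let $\mathcal X=\prod_{v\in V}\mathcal X_v$ be a finite product of finite sets. Let $\mathcal H$ be the family of *terms* of a hierarchical model, that is, a family of subsets of $V$ which contains the singletons and is closed under taking subsets. A *table* is any real function $m$ on $\mathcal X$. We write $m_A$ for its marginal on $\mathcal X_A$, so that $m_\emptyset$ is its total, and we put $\langle m,u\rangle=\sum_xm(x)u(x)$. The constant table is denoted by $\mathbf 1$.

Let $L_A$ be the space of functions of $x$ which depend only on $x_A$. In products and ratios a table on $\mathcal X_A$ is regarded as an element of $L_A$. A function is *local* if it belongs to $L_A$ for some term $A$.

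For each $v$ choose a basis of the functions on $\mathcal X_v$ which contains the constant $1$. The products $\xi$ of these functions form a basis of $L_V$, and those lying in $L_A$ form a basis of $L_A$. We call the numbers $\langle m,\xi\rangle$ the *coordinates* of $m$. Knowing $m_A$ is the same as knowing the coordinates with $\xi\in L_A$. In particular the pairwise consistent families are exactly the families of marginals of real tables.

A *specification* is a table $n$ with $n_A>0$ for all terms $A$, and $n_\emptyset$ is its *precision*. It is *realizable* if there is a random table $M$ such that, for each term $A$, the entries of $M_A$ are independent with laws $\mathrm{Gamma}(n_A(x_A),1)$. This depends only on the marginals $n_A$. A specification $n\ge0$ is realized by independent Gamma entries.

Consider the following conditions on a specification.

**(G)** There is a centred Gaussian table $W$ such that, for each term $A$, the entries of $W_A$ are independent with variances $n_A(x_A)$.

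**(J)** Whenever a convex combination $\ell_0=\sum_j\lambda_j\ell_j$ of positive local functions is itself local,

$$\langle n,\log\ell_0\rangle\ge\sum_j\lambda_j\langle n,\log\ell_j\rangle.\tag{4}$$

In (J) the functions may belong to different terms. The specifications satisfying both conditions form a convex cone $\mathcal K$, which contains the positive tables. Hence $n$ is in the interior of $\mathcal K$ if and only if $n-\eta\mathbf 1\in\mathcal K$ for some $\eta>0$.

**Proposition 2.1.** Every realizable specification belongs to $\mathcal K$.

*Proof.* For (G), give the local coordinates of $W$ the same covariances as those of $M$, and set the other coordinates to zero. For a positive local $\ell$, the Laplace transform of the Gamma law gives

$$\mathrm E\exp\langle M,1-\ell\rangle=\exp(-\langle n,\log\ell\rangle).$$

Thus (4) is Hölder's inequality. □

The two conditions are invariant under scaling. Realizability, on the other hand, may require a minimal precision.

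**Proposition 2.2.** Let $p$ be a specification whose marginals over the terms do not come from a nonnegative table. Then $Np$ is not realizable for sufficiently small $N>0$.

*Proof.* We may suppose $p_\emptyset=1$. If $M$ realizes $Np$ and $Q=M/M_\emptyset$, then $Q_A$ has the Dirichlet law with parameter $Np_A$ for each term $A$. As $N\to0$, this law converges to that of a point mass placed at a cell drawn from $p_A$. So the $A$-marginal of the probability table $\mathrm E\prod_vQ_{\{v\}}$ tends to $p_A$. If realizations existed along a sequence $N\to0$, a limit point of these tables would contradict the assumption. □

## 3. THE LOCAL STRUCTURE OF THE PROBLEM

In this section and the next we fix

$$p=p'+\eta\mathbf 1,\qquad p'\in\mathcal K,\quad\eta>0,\quad p_\emptyset=1.$$

For $N\ge1$ and a term $A$, let $\pi_A$ be the Dirichlet law with parameter $Np_A$. We look for a random table $q$ with $q_A\sim\pi_A$ for every term. The construction involves a large parameter $T$. The letter $c$ denotes positive constants which, like those implied by $O(\cdot)$, depend neither on $N$ nor on $T$.

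For terms $C\subset A$ and a positive probability table $q_A$, put $q_{A|C}=q_A/q_C$ and

$$D_{A|C}=\Big\langle p,\log\frac{p_{A|C}}{q_{A|C}}\Big\rangle\ge0,\qquad z_{A|C}=\sqrt N\,(q_{A|C}-p_{A|C}).\tag{5}$$

Then $D_{A|C}=D_{A|B}+D_{B|C}$ for $C\subset B\subset A$. The vector $z_{A|C}$ lies in the space $\mathcal Z_{A|C}$ of tables on $\mathcal X_A$ with null $C$-marginal. On this space let

$$\Delta_{A|C}(z)=\tfrac12\big\langle p,(z/p_{A|C})^2\big\rangle,$$

and let $g_{A|C}$ be the Gaussian density proportional to $e^{-\Delta_{A|C}}$.

**Lemma 3.1.** Under $\pi_A$ the vector $z_{A|C}$ is independent of $q_C\sim\pi_C$. Let $f_{A|C}$ be its density.

(a) $f_{A|C}\ge c^{-1}e^{-ND_{A|C}}$ wherever $q_{A|C}>0$.

(b) As $N\to\infty$, $ND_{A|C}\to\Delta_{A|C}$ and $f_{A|C}\to g_{A|C}$, uniformly on compact subsets of $\mathcal Z_{A|C}$.

(c) For fixed $0<\varepsilon<1$, $\mathrm E\exp((1-\varepsilon)ND_{A|C})$ is bounded in $N$.

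*Proof.* The conditional tables given the cells $x_C$ are independent Dirichlet vectors, independent of $q_C$. Therefore

$$f_{A|C}=\gamma(N)\,e^{-ND_{A|C}}\prod_{x_A}q_{A|C}(x_A)^{-1}.$$

Here $\gamma$ is continuous and positive on $(0,\infty)$, and by Stirling's formula it has a finite positive limit at infinity. This gives (a), and a Taylor expansion gives (b). The expectation in (c) equals $\varepsilon^{-k/2}\gamma(N)/\gamma(\varepsilon N)$, where $k=\dim\mathcal Z_{A|C}$. □

For a fixed positive probability on a finite set, and any function $h$ with oscillation $\omega=\max h-\min h$,

$$c^{-1}\min(\omega,\omega^2)\le\log\mathrm Ee^h-\mathrm Eh\le c\min(\omega,\omega^2).\tag{6}$$

Indeed, modulo constant functions, the middle expression is continuous and positive away from $0$, has a nondegenerate minimum at $0$, and grows linearly.

Let $\omega_{A|C}$ be the largest oscillation of $\log(q_A/p_A)$ over a set of cells with fixed $x_C$. By (6), $D_{A|C}$ is comparable with $\min(\omega_{A|C},\omega_{A|C}^2)$. Now let $B,C\subset A$. If two cells agree on $B\cap C$, some third cell agrees with the first on $B$ and with the second on $C$. Hence $\omega_{A|B\cap C}\le\omega_{A|B}+\omega_{A|C}$, and

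$$D_{A|B\cap C}\le c\,(D_{A|B}+D_{A|C}).\tag{7}$$

We use this to classify the tables $q_A$ according to the smallest set of variables given which they look typical. Let $\chi(t)=\min\{1,(2-t)^+\}$ and define

$$\tau_B=T^{|V|+1-|B|},\qquad\chi_{A|B}=\chi(ND_{A|B}/\tau_B),\qquad w_B=\prod_{C\subsetneq B}(1-\chi_{B|C}).$$

Notice that $w_B$ depends only on $q_B$.

**Lemma 3.2.** For large $T$ and every term $A$, uniformly in $q_A$ and $N$,

$$\sum_{B\subset A}w_B\,\chi_{A|B}=1+O(1/T).\tag{8}$$

*Proof.* List the subsets of $A$ in an order $\prec$ of nondecreasing cardinality. Since $\chi_{A|A}=1$, telescoping gives

$$1=\sum_{B\subset A}\chi_{A|B}\prod_{C\prec B}(1-\chi_{A|C}).$$

Fix $B$ with $\chi_{A|B}>0$. Suppose that $\chi_{A|C}>0$ for some $C\prec B$ not contained in $B$. Then $|B\cap C|<|C|\le|B|$, and (7) gives $ND_{A|B\cap C}\le4c\tau_C\le\tau_{B\cap C}$. So the factor indexed by $B\cap C\subsetneq B$ vanishes. In all cases, therefore, the product can be restricted to $C\subsetneq B$. For such $C$ we have $N(D_{A|C}-D_{B|C})=ND_{A|B}\le2\tau_B$, hence $|\chi_{A|C}-\chi_{B|C}|\le2/T$. □

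The next result is the only place in the construction where (J) is used. It completes any table $q_B$ to a signed joint table whose other marginals are no less likely, on the exponential scale, than $q_B$ itself.

**Proposition 3.3.** There is $\kappa\in(0,1)$ with the following property. For each term $B$ there is a Borel map $e_B$ from positive probability tables $q_B$ to tables on $\mathcal X$ such that, for $z\in\mathcal Z_{V|B}$ with $|z|\le\kappa$, the table $q=e_B(q_B)+q_Bz$ has a positive marginal over every term $A$, and

$$q_A=q_B\,(p_{A|B}+z_A)\qquad\text{if }A\supset B,\tag{9}$$

$$D_{A|C}\le(1-\kappa)D_{B|C}+c|z|^2,\qquad C=A\cap B.\tag{10}$$

*Proof.* Let $P$ be the convex hull of the positive local functions. By splitting off small constants we see that $P$ is the sum of the open positive cones of the spaces $L_A$, $A\in\mathcal H$. So it is open in the sum of these spaces. On $P$ define

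$$\Theta(\ell)=\sup\sum_j\lambda_j\langle p',\log\ell_j\rangle,$$

the supremum being over the representations of $\ell$ as a convex combination of positive local functions. This function is concave, and by (J) it equals $\langle p',\log\ell\rangle$ when $\ell$ is local. Since $P$ is open, $\Theta$ is finite everywhere.

Put $r=q_B/p_B$, and let $m$ be the supergradient of least norm of $\Theta$ at $1/r$. It is a Borel function of $q_B$. Among positive local functions, $\langle p',\log\ell\rangle-\langle m,\ell\rangle$ is maximal at $\ell=1/r$. Differentiating within $L_A$ we obtain $m_A=p'_Ar$ for all terms $A\supset B$. Consequently, for every positive local $\ell$,

$$\langle p',\log\ell\rangle-\langle m,\ell\rangle\le-\langle p',1+\log r\rangle.\tag{11}$$

Define $e_B(q_B)=m+\eta r$. Then (9) holds, and $q=m+m'$ with $m'=r(\eta+p_Bz)$.

Now let $A$ be any term and $C=A\cap B$. Let $\bar r\in L_C$ be the arithmetic mean of $r$ over the cells with given $x_C$. The arithmetic mean of $m'$ over the cells with given $x_A$ has the form $\eta\bar r(1+y)$, with $|y|\le c|z|$. Moreover $\eta\langle\mathbf 1,y\rangle=\langle z,q_B/\bar r\rangle=0$, because $z_B=0$. For small $|z|$ and positive $\ell\in L_A$, the inequality $\log t\le t-1$ at $t=\ell\bar r(1+y)$ gives

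$$\eta\langle\mathbf 1,\log\ell\rangle-\langle m',\ell\rangle\le-\eta\langle\mathbf 1,1+\log\bar r+\log(1+y)\rangle\le-\eta\langle\mathbf 1,1+\log\bar r\rangle+c|z|^2.$$

Adding (11), we get

$$\langle p,\log\ell\rangle-\langle q,\ell\rangle\le-1+D_{B|\emptyset}-\eta\langle\mathbf 1,\log(\bar r/r)\rangle+c|z|^2.$$

The left side can be bounded above in $\ell$ only if $q_A>0$, and then at $\ell=p_A/q_A$ it equals $D_{A|\emptyset}-1$. By (6) with uniform weights, $\eta\langle\mathbf 1,\log(\bar r/r)\rangle\ge\kappa D_{B|C}$ for small $\kappa$. Subtracting $D_{C|\emptyset}$ from both sides yields (10). □

Finally we need a substitute for the Hoeffding decomposition [6] which works for dependent Gaussian coordinates and is bounded in the supremum norm.

**Proposition 3.4.** Let $\zeta$ be a nondegenerate centred Gaussian vector indexed by a finite set $\Xi$. For $S\subset\Xi$, let $\mathrm E_S$ be the conditional expectation given $\zeta_S$, and let $L^\infty_S$ be the space of bounded measurable functions of $\zeta_S$. There are bounded linear operators $R_S:L_S^\infty\to L^\infty_\Xi$ such that

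$$\mathrm E_UR_S=0\ \text{ if }S\not\subset U,\qquad\sum_{S\subset U}\mathrm E_UR_S\mathrm E_S\varphi=\varphi\ \text{ for }\varphi\in L_U^\infty.\tag{12}$$

They preserve joint measurability with respect to a parameter.

*Proof.* See Appendix A. □

## 4. REALIZABILITY FOR LARGE PRECISION

We attach to each term $B$ a measure under which the tables $q_A$, $A\supset B$, have Gaussian fluctuations given $q_B$. The sum of these measures will have nearly the right marginal laws, with a uniformly small relative error. The error will then be removed without losing positivity.

Take a Gaussian table for $p'$ as in (G), and add independent $N(0,\eta)$ variables to its entries. The result is a nondegenerate Gaussian table $W$ as in (G) for $p$. Fix a term $B$ and put

$$Z=(W-p\,W_B/p_B)/p_B.$$

This is a nondegenerate Gaussian vector in $\mathcal Z_{V|B}$. For a term $A\supset B$, its marginal $Z_A=(W_A-p_{A|B}W_B)/p_B$ has density $g_{A|B}$. Let $\Delta_{V|B}$ be the quadratic form for which $Z$ has density proportional to $e^{-\Delta_{V|B}}$.

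Suppose $B\subset C\subset A$, where $C$ is a term and $A$ is either a term or $V$. Then $\Delta_{A|B}(Z_A)-\Delta_{C|B}(Z_C)$ is half a chi-square variable, independent of $Z_C$. Since $\chi$ is Lipschitz, for $\tau\ge T$ we have

$$\mathrm E\Big(\big|\chi(\Delta_{A|B}/\tau)-\chi(\Delta_{C|B}/\tau)\big|\ \Big|\ Z_C\Big)\le c/T.\tag{13}$$

Moreover, for fixed $T$ and a term $A\supset B$,

$$\chi_{A|B}-\chi\big(\Delta_{A|B}(z_{A|B})/\tau_B\big)\to0\quad\text{uniformly in }q_A,\text{ as }N\to\infty.\tag{14}$$

On $\{\Delta_{A|B}\le3\tau_B\}$ this follows from Lemma 3.1 (b). Outside this set both functions vanish for large $N$, because $ND_{A|B}$ is convex in $z_{A|B}$ and null at the origin.

Let $q_B\sim\pi_B$ be independent of $Z$, and put $\Psi_B=e_B(q_B)+q_BZ/\sqrt N$. For a bounded measurable function $\Phi(q_B,z)$ define a signed measure on tables by

$$\mu_B^\Phi(F)=\mathrm E\Big(w_B(q_B)\,\chi\big(\Delta_{V|B}(Z)/\tau_B\big)\,\Phi(q_B,Z)\,1_F(\Psi_B)\Big).\tag{15}$$

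By the *$A$-density* of a measure on tables we mean the density, with respect to $\pi_A$, of its image under $q\mapsto q_A$. Bounds on densities are meant almost everywhere.

**Proposition 4.1.** Let $T$ be large and $N\ge N_0(T)$. For all terms $A,B$ and all $|\Phi|\le1$, the $A$-density of $\mu_B^\Phi$ exists. It equals

$$w_B\,\chi_{A|B}\,\mathrm E\big(\Phi(q_B,Z)\mid q_B,\ Z_A=z_{A|B}\big)+O(1/T)\tag{16}$$

if $B\subset A$, and it is $O(1/T)$ otherwise.

*Proof.* On the set which contributes to (15) we have $|Z|^2\le c\tau_B$. So for large $N$ Proposition 3.3 applies to $\Psi_B$.

Let $B\subset A$. By (9), the vector $z_{A|B}$ computed from $\Psi_B$ is $Z_A$. Thus the $A$-density is

$$w_B\,\frac{g_{A|B}}{f_{A|B}}\,\mathrm E\big(\chi(\Delta_{V|B}/\tau_B)\,\Phi\mid q_B,\ Z_A=z_{A|B}\big).$$

It vanishes outside $\{\Delta_{A|B}\le2\tau_B\}$, and on this set $g_{A|B}/f_{A|B}\to1$ uniformly. Now (16) follows from (13) and (14).

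Let $B\not\subset A$, so that $C=A\cap B\subsetneq B$. Where $w_B>0$ we have $ND_{B|C}\ge\tau_C\ge T\tau_B$. For large $T$, (10) shows that the tables $\Psi_B$ which contribute to (15) satisfy

$$ND_{A|C}\le(1-\kappa)ND_{B|C}+c\tau_B\le(1-\kappa/2)\,ND_{B|C}.\tag{17}$$

Given $q_B$, the vector $z_{A|C}$ computed from $\Psi_B$ is a constant plus $(q_{B|C}Z)_A$. The linear map $z\mapsto(q_{B|C}z)_A$ from $\mathcal Z_{V|B}$ to $\mathcal Z_{A|C}$ has a right inverse which does not depend on $q_B$: it sends $y$ to the table $y(x_A)/|\mathcal X_{V\setminus(A\cup B)}|$. Hence the conditional covariance of $z_{A|C}$ is bounded below, and its conditional density is bounded above, uniformly in $q_B$ and $N$.

We average over $q_B$ given $q_C$ and divide by $f_{A|C}$. By (17) and Lemma 3.1 (a), the $A$-density is bounded in absolute value by

$$c\,\mathrm E\Big(e^{(1-\kappa/2)ND_{B|C}}\,1_{\{ND_{B|C}\ge\tau_C\}}\Big)\le c\,e^{-\kappa\tau_C/4}\,\mathrm E\,e^{(1-\kappa/4)ND_{B|C}}.$$

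Here we used the independence of $D_{B|C}$ and $q_C$. By Lemma 3.1 (c) the bound is $O(1/T)$. □

Call a family of bounded functions $\varphi_A(q_A)$, $A\in\mathcal H$, *consistent* if the signed measure $\varphi_A\pi_A$ projects onto $\varphi_C\pi_C$ whenever $C\subset A$. The $A$-densities of any sum of measures (15) are consistent, and so is the family $\varphi_A\equiv1$.

**Proposition 4.2.** Let $T$ be large and $N\ge N_1(T)$. For every consistent family with $|\varphi_A|\le1$ there are functions $|\Phi_B|\le c$ such that, for every term $A$, the $A$-density of $\sum_B\mu_B^{\Phi_B}$ is $\varphi_A+O(1/T)$.

*Proof.* Fix $B$ and $q_B$. For a term $A\supset B$ regard $\varphi_A$ as a function of $z_{A|B}$, extended by zero to $\mathcal Z_{A|B}$, and put $\tilde\varphi_A=\varphi_A\,\chi(\Delta_{A|B}/(2\tau_B))$. We claim that

$$\mathrm E(\tilde\varphi_A(Z_A)\mid Z_C)=\tilde\varphi_C(Z_C)+O(1/T),\qquad B\subset C\subset A.\tag{18}$$

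If $\Delta_{C|B}>4\tau_B$, both the conditional expectation and $\tilde\varphi_C$ vanish. On the compact set $\{\Delta_{C|B}\le4\tau_B\}$, consistency says that $\varphi_C$ is the integral of $\varphi_A$ against the conditional density $f_{A|B}/f_{C|B}$. By Lemma 3.1 (b) and Scheffé's lemma, this density converges in $L^1$ to $g_{A|B}/g_{C|B}$, uniformly on the compact set. Together with (13) this proves (18), for all $N$ above a bound which depends neither on the family nor on $q_B$.

Apply Proposition 3.4 to the coordinates $\langle Z,\xi\rangle$, indexed by the set $\Xi$ of basis functions not in $L_B$. Conditioning on $Z_A$ is conditioning on the coordinates in $S_A=\Xi\cap L_A$. If $S\subset S_A$ for some term $A\supset B$, there is a smallest such term, say $A(S)$. Summing over these sets $S$, define

$$\Phi_B(q_B,\cdot)=\sum_SR_S\mathrm E_S\tilde\varphi_{A(S)}.$$

Then $|\Phi_B|\le c$. By (12) and (18), for each term $A\supset B$,

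$$\mathrm E_{S_A}\Phi_B-\tilde\varphi_A=\sum_{S\subset S_A}\mathrm E_{S_A}R_S\mathrm E_S\Big(\tilde\varphi_{A(S)}-\mathrm E(\tilde\varphi_A\mid Z_{A(S)})\Big)=O(1/T).$$

Since $\chi(t)\chi(t/2)=\chi(t)$, (14) gives $\chi_{A|B}\tilde\varphi_A=\chi_{A|B}\varphi_A+O(1/T)$ for large $N$. By Proposition 4.1, the $A$-density of $\sum_B\mu_B^{\Phi_B}$ is therefore $\varphi_A\sum_{B\subset A}w_B\chi_{A|B}+O(1/T)$. We conclude by (8). □

We can now prove the main theorem.

**Theorem 4.3.** Let $p$ be a specification for an arbitrary hierarchical model. If $p$ is in the interior of $\mathcal K$, then $Np$ is realizable for all sufficiently large real $N$. If $p\notin\mathcal K$, then $Np$ is realizable for no $N>0$.

*Proof.* The second statement is Proposition 2.1. For the first we may suppose $p_\emptyset=1$. Fix $T$ large, and then take $N$ large.

By Proposition 4.1 and (8), the $A$-density of $\sum_B\mu_B^1$ is $1-\varphi^{(0)}_A$, where the family $\varphi^{(0)}$ is consistent and bounded by $c/T$. We may suppose that the error in Proposition 4.2 is at most $\frac12$. Applying that proposition to a multiple of $\varphi^{(0)}$, we find functions $\Phi_B^{(0)}$ whose measures leave a consistent error $\varphi^{(1)}$, with half the previous bound. Iterating, we get functions $|\Phi_B^{(j)}|\le2^{-j}c/T$, and errors tending uniformly to zero.

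For large $T$ the functions $\Phi_B=1+\sum_{j\ge0}\Phi_B^{(j)}$ are positive. So $\sum_B\mu_B^{\Phi_B}$ is a positive measure whose $A$-densities all equal $1$. In particular it is a probability. If $q$ has this law, the product of $q$ and an independent $\mathrm{Gamma}(N,1)$ variable realizes $Np$. □

## 5. COMPARISON WITH THE BELL AND TSIRELSON BOUNDS

Let $\mathcal X_v=\{-1,1\}$ for $v\in V=\{1,\dots,|V|\}$. Unless otherwise stated, the terms are all the sets with at most two elements. Put $x_0=1$ and

$$\Sigma(n)=\big(\langle n,x_ix_j\rangle\big)_{i,j\in V\cup\{0\}},\qquad\Lambda(u)=\langle n,e^u\rangle.$$

The following condition involves three variables at a time and is linear in the pair marginals.

**(T)** Let $i,j,k$ be distinct, let $u$ be an affine function of $(x_i,x_k)$ and $v$ an affine function of $(x_j,x_k)$. If $0<\lambda<1$ and $w=\lambda u+(1-\lambda)v$ does not depend on $x_k$, then $\Lambda(w)\le\lambda\Lambda(u)+(1-\lambda)\Lambda(v)$.

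**Lemma 5.1.** Condition (G) holds if and only if $\Sigma(n)$ is positive semidefinite. Condition (T) implies (J).

*Proof.* Under (G), $\Sigma(n)$ is the covariance matrix of the coordinates $\langle W,x_i\rangle$. Conversely, generate these coordinates with covariance $\Sigma(n)$. Then draw each $\langle W,x_ix_j\rangle$ independently from the conditional law which (G) prescribes for it given $\langle W,x_0\rangle,\langle W,x_i\rangle,\langle W,x_j\rangle$.

Assume (T). For positive $u,v$, apply it to $-su,-sv$ and use $\log y=\int_0^\infty(e^{-s}-e^{-sy})\,\mathrm ds/s$. We obtain

$$\langle n,\log w\rangle\ge\lambda\langle n,\log u\rangle+(1-\lambda)\langle n,\log v\rangle.\tag{19}$$

By concavity this also holds when $i=j$.

Let $\ell_0=\sum_j\lambda_j\ell_j$ be as in (J), say with $\ell_0\in L_{\{1,2\}}$. By concavity we may merge the functions $\ell_j$, $j\geq1$, attached to the same pair. Those attached to pairs other than $\{1,2\}$ are then affine, since their interaction coefficients cannot cancel. On $L_{\{1,2\}}$ define the linear form $m(\ell)=\langle n,\ell/\ell_0\rangle$, and put $\beta=\langle n,\log\ell_0\rangle-m(\ell_0)$. For positive $\ell\in L_{\{1,2\}}$,

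$$\langle n,\log\ell\rangle\le\beta+m(\ell).\tag{20}$$

As in the Hahn–Banach theorem, we choose $m(x_3),m(x_4),\dots$ successively so that (20) holds for all positive affine functions of two variables. At step $k$, a function $u$ with a positive coefficient of $x_k$ imposes a lower bound on $m(x_k)$. A function $v$ with a negative coefficient imposes an upper bound. Any two such bounds are compatible, by (19) and by (20) for the convex combination $w$ which does not depend on $x_k$. Finally, averaging (20) over the $\ell_j$ gives (4). □

The extreme cases that we need correspond to planes which cut the cube in a hexagon.

**Proposition 5.2.** Let $|V|=3$. Let $d=\alpha_0+\sum_{i=1}^3\alpha_ix_i$, with $\alpha_1,\alpha_2,\alpha_3>0$, have the same sign as $x_1+x_2+x_3$ at every cell. Then

$$n(x)=-\frac{x_1x_2x_3}{d(x)}\tag{21}$$

is a specification which satisfies (T). Moreover $\langle n,du\rangle=0$ for every affine function $u$.

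*Proof.* The table is negative at $\pm(1,1,1)$ and positive elsewhere. At these two cells $|d|$ is larger than at their neighbours, so the pair marginals are positive. The last assertion holds because $nd=-x_1x_2x_3$.

Write an affine function as $u=u_0+\sum_i\alpha_it_ix_i$. Then

$$\frac{\mathrm d}{\mathrm ds}\Lambda(u-sd)=\sum_xx_1x_2x_3\,e^{u-sd}=8e^{u_0-s\alpha_0}\prod_{i=1}^3\sinh\big(\alpha_i(t_i-s)\big).\tag{22}$$

So on $[\min t_i,\max t_i]$ the function $s\mapsto\Lambda(u-sd)$ is smallest at the median $t^*$ of the $t_i$. Put $u^*=u-t^*d$ and $\Lambda^*(u)=\Lambda(u^*)$. If some $t_k=0$, then $\Lambda^*(u)\le\Lambda(u)$. Equality holds if in addition the other two coefficients have a nonpositive product, since then $t^*=0$.

We claim that $\Lambda^*$ is convex. On each of the six cones where the order of the $t_i$ is fixed, $u^*$ is linear in $u$ and depends on a fixed pair of variables. Hence $\Lambda^*$ is convex on that cone. Since $\langle n,de^{u^*}\rangle=0$ by (22), its differential there is $h\mapsto\langle n,he^{u^*}\rangle$. This expression is continuous across the cones, which proves the claim.

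Let $u,v,w$ be as in (T), with $w=w_0+w_ix_i+w_jx_j$. If $w_iw_j\le0$, then

$$\Lambda(w)=\Lambda^*(w)\le\lambda\Lambda^*(u)+(1-\lambda)\Lambda^*(v)\le\lambda\Lambda(u)+(1-\lambda)\Lambda(v).$$

If $w_iw_j>0$, consider $n'(x)=n(x)+x_ix_j\,|n(x_k,x_k,x_k)|$. The two negative entries become zero, and each entry which decreases becomes an entry of a pair marginal of $n$. Hence $n'\ge0$, and $n'$ satisfies (T) by the convexity of the exponential. Passing from $n$ to $n'$ leaves $\Lambda(u)$ and $\Lambda(v)$ unchanged. It increases $\Lambda(w)$ by a positive multiple of $\sinh w_i\sinh w_j$. So the inequality holds for $n$ too. □

For the family (2) we obtain three regimes.

**Theorem 5.3.** Let $n$ have the pair marginals (2), and let

$$b^*=\tfrac12\Big(a_1+a_2+\sqrt{(a_1+a_2)^2+12a_1a_2}\Big)$$

be the positive value of $b$ which gives equality in (3).

(a) For $b\le a_1+a_2$, $tn$ is realizable for all $t>0$.

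(b) For $a_1+a_2<b<b^*$, $tn$ is realizable for all sufficiently large $t$, and is not realizable for sufficiently small $t$.

(c) For $b\ge b^*$, $tn$ is realizable for no $t>0$.

*Proof.* The tables with the marginals (2) take the values $s,\ a_1-s,\ a_2-s',\ s'$ at the cells with $3,2,1,0$ positive components, where $s+s'=a_1+a_2-b$. One of them is nonnegative exactly when $b\le a_1+a_2$. This gives (a) and, by Proposition 2.2, the second half of (b).

The form $\Sigma(n)$ is positive on the contrasts among $x_1,x_2,x_3$, where its eigenvalue is $4b$. On the complementary span of $1$ and $x_1+x_2+x_3$ its Gram determinant is $12\,[3a_1a_2-b(b-a_1-a_2)]$. Hence (G) holds if and only if $b\le b^*$. This proves (c) for $b>b^*$.

For $d=\alpha+x_1+x_2+x_3$ with $|\alpha|<1$, the table (21) has marginals of the form (2), with

$$a_1=\frac2{(1+\alpha)(3+\alpha)},\qquad a_2=\frac2{(1-\alpha)(3-\alpha)},\qquad b=\frac2{1-\alpha^2}.$$

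Here $b-a_1-a_2=6/(9-\alpha^2)$, so $b=b^*$, and $a_1/a_2$ takes every positive value. Up to a factor these are therefore all the cases with $b=b^*$.

Thus (T) holds for $b=b^*$. It also holds for $b=a_1+a_2$, and so by linearity in between. By Lemma 5.1, $n\in\mathcal K$ in case (b). Subtracting $\eta\mathbf 1$ lowers $a_1,a_2,b$ by $2\eta$, which preserves the strict inequalities for small $\eta$. So $n$ is interior, and Theorem 4.3 completes (b).

Finally suppose that $b=b^*$ and that $M$ realizes $tn$. The mean and the variance of $\langle M,d\rangle$ are $t\langle n,d\rangle=0$ and $t\langle n,d^2\rangle=0$. The variables $s_i=\langle M,x_i\rangle/M_\emptyset\in(-1,1)$ then satisfy $s_1+s_2=-\alpha-s_3\le1+|\alpha|<2$. This is impossible, since the support of $(s_1,s_2)$ is the whole square. □

**Theorem 5.4.** Let the terms be generated by the vertices and the edges of any finite graph. On each edge let $p_{\{i,j\}}=(1+\rho_{ij}x_ix_j)/4$, with $|\rho_{ij}|<1$. If the $\rho_{ij}$ can be completed to a positive definite correlation matrix, then $Np$ is realizable for all sufficiently large $N$. If they cannot be completed to a positive semidefinite one, then $Np$ is never realizable.

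*Proof.* If $M$ realizes $Np$, the covariance matrix of the variables $\langle M,x_i\rangle/\sqrt N$ is a completion. This proves the second statement.

For the first we may suppose that the graph is complete and $\rho$ is positive definite. For small $\eta$, the table $p-\eta\mathbf 1$ is a multiple of a specification of the same kind. By Lemma 5.1 and Theorem 4.3, it therefore suffices to prove (T) for every $3\times3$ correlation matrix.

These matrices form the closed convex hull of the Gram matrices of three unit vectors $v_1,v_2,v_3$ in the plane, no two of which are parallel. So we consider only such a Gram matrix. After changing the signs of some variables we have $\sum_i\alpha_iv_i=0$, where the $\alpha_i$ are positive and satisfy the strict triangle inequalities. Then Proposition 5.2 applies to $d=\sum_i\alpha_ix_i$.

The table (21) is even in $x$, so its one-way marginals are uniform. Its correlations satisfy $\sum_j\alpha_j\rho_{ij}=0$ for $i=1,2,3$, with $\rho_{ii}=1$. These three equations have the unique solution $\rho_{ij}=v_i\cdot v_j$. Hence (T) holds for the Gram matrix. □

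By Tsirelson's theorem [11], the positive semidefinite correlation matrices are exactly the matrices with unit diagonal of the form $\langle\psi,(A_i\otimes B_j)\psi\rangle$, where $\psi$ is a state of two quantum systems and $A_i,B_j$ are observables with values $\pm1$. Up to boundary points, then, the correlations $\rho_{ij}$ which are realizable at some precision are the quantum ones.

**Remark 5.5.** In general neither of (G) and (J) implies the other. For four variables with uniform marginals and all $\rho_{ij}=-\frac25$, condition (G) fails, while (T) holds by the last proof.

In the other direction, let $d=x_1+x_2+x_3$ and $n=(\varepsilon x_1x_3-x_1x_2x_3)/d$. For $\varepsilon=0$ the matrix $\Sigma(n)$ is positive semidefinite of rank three, and $d$ stays in its kernel for every $\varepsilon$. So for small $\varepsilon>0$, $n$ is a specification which satisfies (G). Take $\ell_1=1+t(x_1+x_3/2)$, $\ell_2=1-t(x_2+x_3/2)$, and their mean $\ell_0$. Then

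$$\big\langle n,\log\ell_0-\tfrac12\log(\ell_1\ell_2)\big\rangle=\tfrac{t^2}8\big\langle n,d^2(1-t(x_1-x_2))\big\rangle+O(t^4)=-\varepsilon t^3+O(t^4),$$

so (J) fails. Adding a small multiple of $\mathbf 1$ makes $\Sigma(n)$ positive definite and preserves this failure. Thus there is an open set of specifications for which the Gaussian approximation is solvable, although the exact problem is unsolvable at every precision.

Near the Tsirelson bound the precision must grow at least like the inverse of the distance $3-b/a$.

**Proposition 5.6.** There is $c>0$ such that, if (2) is realizable with $a_1=a_2=a$ and $b\ge5a/2$, then $3a-b\ge c$.

*Proof.* Let $M$ be a realization and $\delta=3a-b>0$. With $s_i$ as in the proof of Theorem 5.3, we have $1+s_1s_2+s_1s_3+s_2s_3\ge0$. For $i\ne j$,

$$\mathrm Es_is_j=\frac{a-b}{(a+b)(2a+2b+1)}.$$

Hence $2a+2b\ge\frac27$, so $a$ is bounded away from zero.

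Put $U_1=\langle M,x_1+x_3/2\rangle$, $U_2=-\langle M,x_2+x_3/2\rangle$ and $U_0=(U_1+U_2)/2$. Then $\mathrm E(U_1-U_2)^2=6\delta$ and

$$\big|\tfrac12(\cos tU_1+\cos tU_2)-\cos tU_0\big|\le t^2(U_1-U_2)^2/8.$$

Taking expectations, with $y=t^2/4$, we get

$$\big|(1+9y)^{-a}(1+y)^{-b}-(1+4y)^{-b}\big|\le3y\delta,\qquad y>0.$$

Suppose that $\delta\to0$ along a sequence of realizable cases. If $a$ has a finite limit point, we get $(1+9y)(1+y)^3\equiv(1+4y)^3$, which is false. If $a\to\infty$, take $y=1/a$ and multiply by $a$. The left side tends to $18e^{-12}$ and the right side to $0$, again a contradiction. □

## 6. PRACTICAL IMPLICATIONS

A limit cycle of the BIPF algorithm can have two different meanings. In the family (2), when $a_1+a_2<b<b^*$ and the precision is large, the laws given by the experts are the marginals of one proper prior. What fails is only the assumption of a nonnegative joint table. When $b\ge b^*$, the three laws are incompatible even without that assumption. The limit cycle of [2] is given by the same formulas on both sides of $b^*$, so its presence does not distinguish the two situations.

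For any hierarchical model, the properness of the target is unaffected by a common rescaling of the means. Realizability behaves differently. If the means lie in the interior of $\mathcal K$ but do not come from a nonnegative table, sufficiently confident experts are compatible, while sufficiently vague experts with the same expected proportions are not.

Condition (G) is a semidefinite feasibility problem. In the settings of Theorems 5.3 and 5.4 it decides realizability at large precision, apart from boundary cases. Remark 5.5 shows that in general a check based on covariances can give the wrong answer.

We have not determined the least precision at which a given interior point becomes realizable; Proposition 5.6 gives only a lower bound, in the symmetric case. Theorem 4.3 also leaves the boundary of $\mathcal K$ undecided, although Theorem 5.3 settles it for the family (2).

## A. PROOF OF PROPOSITION 3.4

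Let $g$ and $g_S$ be the densities of $\zeta$ and $\zeta_S$. Call $\varphi\in L^\infty_S$ *degenerate* if $\mathrm E_U\varphi=0$ for all $U\subsetneq S$.

**Lemma A.1.** There is a bounded linear operator $P_S$ from the degenerate functions in $L_S^\infty$ to $L^\infty_\Xi$ such that $\mathrm E_SP_S\varphi=\varphi$, and $\mathrm E_UP_S\varphi=0$ whenever $S\not\subset U$.

*Proof.* For $S=\emptyset$ and $S=\Xi$ take $P_S\varphi=\varphi$. Otherwise let $|\varphi|\le1$ and $h=\varphi g_S$. The integral of $h$ in any one of its variables vanishes. For $U\subset S$ let

$$h^U(z_S)=\int_{y\le z_U}h(y,z_{S\setminus U})\,\mathrm dy,\qquad h^\emptyset=h.$$

Each half-line of integration can be replaced by its complement, at the cost of a sign. For each $i\in U$ choose the direction in which the derivative of $g_S$ at $z_S$ is nonpositive. Since $\log g_S$ is a strictly concave quadratic function, on the resulting orthant $g_S(z_S+y)\le g_S(z_S)e^{-|y|^2/c}$. Therefore

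$$|h^U|\le c\,g_S.\tag{23}$$

Let $k_0$ be a smooth probability density with compact support on $\mathbb R^{\Xi\setminus S}$. Put

$$k(z)=k_0\big(z_{\Xi\setminus S}-\mathrm E(\zeta_{\Xi\setminus S}\mid\zeta_S=z_S)\big),\qquad H=\sum_{U\subset S}h^U\,\partial_Uk,$$

where $\partial_U=\prod_{i\in U}\partial/\partial z_i$. The conditional mean is linear, and the conditional density $g/g_S$ is bounded below on the support of $k$. Hence $|\partial_Uk|\le c\,g/g_S$, and (23) gives $|H|\le c\,g$.

The integral of $k$ over $z_{\Xi\setminus S}$ is identically $1$, so that of $H$ is $h$. Moreover, for $i\in S$,

$$H=\frac{\partial}{\partial z_i}\sum_{U\subset S\setminus\{i\}}h^{U\cup\{i\}}\,\partial_Uk.$$

The sum is locally absolutely continuous in $z_i$ and bounded by $cg$. Thus the integral of $H$ in $z_i$ vanishes, and $P_S\varphi=H/g$ has the required properties. □

We define the operators $R_S$ by induction on $|S|$:

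$$R_S\varphi=P_S\Big(\varphi-\sum_{S'\subsetneq S}\mathrm E_SR_{S'}\mathrm E_{S'}\varphi\Big).$$

The argument of $P_S$ is degenerate. Indeed, for $U\subsetneq S$ the induction hypothesis shows that its image under $\mathrm E_U$ is

$$\mathrm E_U\varphi-\sum_{S'\subset U}\mathrm E_UR_{S'}\mathrm E_{S'}\mathrm E_U\varphi=0.$$

The first identity in (12) now follows from Lemma A.1. The second, for $U=S$, follows by applying $\mathrm E_S$ to the definition of $R_S$. All the operators are built from integrations and multiplications by fixed functions, so they preserve joint measurability. □
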